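# A Square-Root Law for Preemptive Multiresource Job Scheduling with Precomputed Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud server can run many jobs at once, provided their demands fit within its capacity for every resource. Deciding which jobs to run is a hard packing problem. Markovian Service Rate (MSR) policies move this problem offline and switch among a few precomputed schedules. We ask how much mean response time must be given up to keep the online work small. We consider $K$ types of preemptible jobs with Poisson arrivals and unknown exponential sizes, and we allow unlimited offline computation.

We show that any stable policy can be replaced by one that uses $O(K^2)$ precomputed schedules and $O(K^2)$ operations per event. Up to an additive term, the mean response time of every job type grows by a factor of at most $\tilde O(\sqrt K)$. The hidden factor is a squared logarithm of the system parameters, including $1/(1-\rho)$, and of the original policy's mean queue length.

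The exponent $1/2$ is optimal. There are systems in which every policy with polynomially many schedules is worse than MaxWeight by a factor $\tilde\Omega(\sqrt K)$. If keyless multi-collision-resistant hash functions with near-linear circuits exist, there are also two-resource systems in which every polynomial-time scheduler, with any precomputation, is worse than optimal by a factor $K^{1/2-o(1)}$.

## 1 Introduction

Jobs in a data center reserve cores, memory and other resources for as long as they run. A scheduler must keep choosing a set of these *multiresource jobs* that fits on the server. We call such a set a *schedule*. The aim is to minimize *mean response time*, the average time a job spends in the system.

### 1.1 The Problem: Too Many Schedules

With $K$ job types there can be exponentially many schedules. The MaxWeight policy [16, 21] optimizes over all of them at each event, which is NP-hard.

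Chen, Grosof and Berg [5] proposed doing the packing offline. Their Markovian Service Rate (MSR) policies use a Markov chain to move among $K$ *candidate schedules*, and this suffices to stabilize any stabilizable system. They also show that an MSR policy is within a constant factor of MaxWeight in heavy traffic. That constant depends on the system and is not quantified.

### 1.2 Our Goal: The Price of Low Complexity

The problem motivating [5] is to find simple policies whose response times are comparable to MaxWeight's. That paper closes by asking for tractable policies that react to the system state. We study a quantitative form of both questions:

> If offline computation is free but online computation must be cheap, how close to the optimal mean response time can a scheduler get?

Known hardness results for low-delay scheduling [19] do not answer this, because they do not allow unlimited precomputation.

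### 1.3 Our Solution: Feedback MSR Policies

A scheduler must match the mean arrival rates, and it must absorb the fluctuations around them. By Carathéodory's theorem, about $K$ schedules can do the first task. We show that about $K^2$ schedules can reproduce any policy's *linear response* to fluctuations, at the cost of queues that are longer by a factor of about $\sqrt K$. Our contributions, all for preemptible jobs with exponential sizes, are as follows.

- Sections 5 and 6 introduce *Feedback MSR* (FMSR) policies. They match any stable policy, for all job types simultaneously, up to a factor $\tilde O(\sqrt K)$ and an additive term. No resource pooling condition is needed.
- Section 7.1 shows that no polynomial number of candidate schedules improves the exponent. In the same example, policies that ignore arrivals lose a factor $\tilde\Omega(K)$ (Table 1).
- Section 7.2 shows, under a cryptographic assumption, that no polynomial-time online algorithm improves the exponent. This covers BackFilling and any other efficient method of generating schedules online.

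**Table 1.** Mean number of jobs in the system of Theorem 3.

| Policy | Candidate schedules | Mean number of jobs |
|---|---|---|
| Independent of arrivals, such as the preemptive MSR policies built in [5] | any number | $\Omega(K^2)$ |
| Any policy | polynomially many | $\Omega(K^{3/2}/\sqrt{\log K})$ |
| **FMSR** | $O(K^2)$ | $O(K^{3/2}\log^3K)$ |
| MaxWeight | all | $O(K\log K)$ |

## 2 Prior Work

**The Multiresource Job Model.** MaxWeight [16], Randomized-Timers [7] and MSR policies [5] are throughput-optimal. Yao, Kowalik and Grosof [25] give small candidate sets that preserve throughput-optimality under assumptions on the demands. We study the effect of a small candidate set on response time.

**Heavy-Traffic Optimality.** Under complete resource pooling, MaxWeight asymptotically minimizes workload [21], and discrete-review policies are asymptotically optimal [2]. Xie, Scully, Righter and Grosof [24] obtain optimal mean response time for known job sizes, under pooling and distributional assumptions. For input-queued switches, Jhunjhunwala and Maguluri [9] give low-complexity policies that share MaxWeight's heavy-traffic behavior. These results fix the system and let the load tend to one. Our upper bound is explicit and holds for every system at every stable load.

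**Hardness of Scheduling.** Shah, Tse and Tsitsiklis [19] show that efficient algorithms cannot guarantee polynomial queue lengths in general wireless networks, unless NP-hard problems are tractable. Precomputation avoids that barrier, since a fixed mixture of schedules already gives polynomial queue lengths. Our hardness result instead rests on the keyless multi-collision resistance of Bitansky, Kalai and Paneth [4].

**Related Techniques.** Our upper bound projects a policy onto linear functions of the arrivals. This idea comes from $K$-convexity [17] and the level-1 inequality [22]. Square-root losses also arise in approximating symmetric convex bodies by small polytopes [3] and in the closest vector problem with preprocessing [1]. Encoding equations by two knapsack constraints is classical; see [13].

## 3 Model

### 3.1 Multiresource Jobs

We use the preemptive model of [5]. The server has capacity vector $\mathbf P$, and a type-$i$ job has demand vector $\mathbf D_i$. The set of schedules
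$$\mathcal S=\Big\{u\in\mathbb Z_+^K:\sum_iu_i\mathbf D_i\le \mathbf P\Big\}$$
is finite. Let $\beta_i=\max_{u\in\mathcal S}u_i$.

Type-$i$ jobs arrive as a Poisson process $A_i$ of rate $\lambda_i>0$. Their sizes are exponential with rate $\mu_i$ and are unknown to the scheduler. Let $a_i=\lambda_i/\mu_i$. The *load* $\rho$ is the least number with $a/\rho\in\mathrm{Conv}(\mathcal S)$. We assume $\epsilon=1-\rho>0$.

Let $r$ be the ratio of the largest to the smallest of all the rates $\lambda_i,\mu_i$. The *scale* and the *maximum event rate* of the system are
$$\Theta=\frac{2Kr\max_i\beta_i}{\epsilon},\qquad \omega=\sum_i\lambda_i+\max_{u\in\mathcal S}\sum_i\mu_iu_i .$$

### 3.2 Scheduling Policies

A policy chooses $u(t)\in\mathcal S$ without knowledge of the future. It may use memory and randomness. If $Q(t)$ counts the jobs present, then $U(t)=\min(u(t),Q(t))\in\mathcal S$ counts the jobs in service.

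A policy can *time-share* a state-dependent distribution over schedules. It adds null events so that the total event rate is constant, and it draws a fresh schedule after each event. The state then evolves exactly as the Markov chain with averaged service rates.

**Definition 1.** A policy is *$s$-bounded* if its program and memory, including all precomputed data, occupy at most $s$ bits, and it operates as follows. It is invoked at arrivals, at completions, and by an exponential timer whose rate it sets to at most $s$. Each invocation takes at most $s$ steps and may read queue lengths and toss coins.

### 3.3 Queueing Dynamics

Let $\tilde A_i(s,t]=A_i(s,t]-\lambda_i(t-s)$. Let $X(t)=\mu\otimes(U(t)-a)$, where $\otimes$ is the entrywise product. Then
$$Q(t)-Q(0)=\tilde A(0,t]-\int_0^tX(s)\,ds-M(t),\tag{1}$$
where $M$ is the martingale of compensated completions.

The vector $M(t)$ is uncorrelated with every square-integrable function of the arrivals after time $0$. Indeed, such a function is a constant plus a stochastic integral against $\tilde A$, and $\tilde A$ and $M$ have no common jumps.

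### 3.4 Performance Metrics

A policy is *stable* if it has a stationary version with $\mathbb E\|Q\|_1<\infty$. Expectations refer to this version, in which $\mathbb E[U]=a$. By Little's law, mean response times are proportional to mean queue lengths, both overall and for each type.

Let $\mathrm{OPT}$ be the infimum of $\mathbb E\|Q\|_1$ over stable policies. Time-sharing a fixed distribution with mean $a/\rho$ serves type $i$ at rate $\lambda_i/\rho$ whenever $Q_i\ge\beta_i$. Hence
$$\mathrm{OPT}\le\|\beta\|_1+K/\epsilon\le\Theta .$$
Throughout, $C$ denotes an absolute constant.

## 4 Overview of Results

**Upper Bound.** Any stable policy can be converted into a simple one.

**Theorem 1.** *Let $p$ be a stable policy, and let $q_i=\mathbb E[Q_i^p]$. There is an FMSR policy with $O(K^2)$ candidate schedules, event rate $2\omega$, and $O(K^2)$ arithmetic operations per event such that, for every type $i$,*
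$$\mathbb E[Q_i^{\rm FMSR}]\le\beta_i+C\sqrt K\,\log^2(\Theta+\|q\|_1)\,(q_i+1).$$

Taking $p$ within a factor $2$ of optimal, and using $K\le\|\beta\|_1$, gives the following.

**Corollary 2.** *If the load is high enough that $\mathrm{OPT}\ge\|\beta\|_1$, some FMSR policy has mean response time within a factor $C\sqrt K\log^2\Theta$ of optimal.*

**Lower Bounds.** The first lower bound is unconditional. Its system has a shared pool of $K/2$ cores and one private resource for each type.

**Theorem 3.** *Let $K\ge4$ be even, $\mathcal S=\{u\in\{0,1\}^K:\|u\|_1\le K/2\}$, $\mu_i=1$ and $\lambda_i=\frac12-\frac1K$.*

*(a) MaxWeight has $\mathbb E\|Q\|_1=O(K\log K)$.*

*(b) Every stable policy that chooses $u(t)$ from a fixed set of $N\ge2$ schedules has $\mathbb E\|Q\|_1=\Omega(K^{3/2}/\sqrt{\log N})$.*

*(c) Every stable policy for which $u(\cdot)$ is independent of the arrivals has $\mathbb E\|Q\|_1=\Omega(K^2)$.*

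In this system, good schedules are easy to compute online. To rule that out we use the following polynomial form of the assumption introduced in [4]. It says that an efficient algorithm cannot find many more collisions than it could have stored.

**Assumption H.** There are a polynomial-time computable family $H_n:\{0,1\}^{10n}\to\{0,1\}^{5n}$ and a polynomial $P$ with the following property. Take any probabilistic polynomial-time algorithm and any advice strings $z_n$ of polynomial length. The probability that the algorithm, given $(1^n,z_n)$, outputs $P(n+|z_n|)$ distinct strings with the same value under $H_n$ tends to $0$.

**Theorem 4.** *Suppose Assumption H holds for a family with circuits of size at most $n^{\alpha+o(1)}$, where $\alpha\ge1$. Then there is a sequence of two-resource systems with $K\to\infty$, $\Theta\le K^{O(1)}$, $\mathrm{OPT}\ge\|\beta\|_1$, and descriptions of length $K^{O(1)}$, with the following property. For every constant $c$ and all sufficiently large systems in the sequence, every stable $K^c$-bounded policy has*
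$$\mathbb E\|Q\|_1\ge K^{1/(2\alpha)-o(1)}\cdot\mathrm{OPT}.$$

For $\alpha=1$, this matches Corollary 2 up to a factor $K^{o(1)}$.

**Scope of the Results.** We do not claim that the offline step is efficient, and we have not optimized constants. Since $\Theta$ contains $1/\epsilon$, our bound on the ratio grows slowly as $\rho\to1$. The systems in Theorem 4 have demands with polynomially many digits, and that theorem compares with the optimum rather than with MaxWeight.

## 5 Feedback MSR Policies

A schedule $u$ offers $u_i$ slots to type $i$, and each slot produces *potential completions* at rate $\mu_i$. If the slot is occupied, its job departs. If it is empty, the policy simulates the event with its timer.

**Definition 2.** An *FMSR policy* keeps a counter $Z$ in a finite set $\mathcal Z\subset\mathbb Z^K$, starting from $0$. It time-shares a fixed list of schedules with probabilities that are affine in $Z$. The counter changes as follows.

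- $Z_i$ increases by one at each type-$i$ arrival.
- $Z_i$ decreases by one at each type-$i$ potential completion.
- $Z_i$ increases by one at each type-$i$ *token*, an artificial event whose rate is affine in $Z_i$.
- When $Z$ leaves $\mathcal Z$, it is reset to $0$.

The counter is a finite Markov chain whose rates do not depend on $Q$. Tokens reserve a little spare service, which clears the backlog that is forgotten at resets.

### 5.1 Choosing the Candidate Schedules

Fix the policy $p$ of Theorem 1, and rescale time so that $\omega=1$. Let $\Theta'=\Theta+\|q\|_1$. Then $K$, $q_i+1$ and $1/(\epsilon\lambda_i)$ are all at most $\Theta'$. Set
$$\ell=C_0\log\Theta',\qquad\delta=e^{-\ell},\qquad\Lambda=\mathrm{diag}(\lambda),$$
where $C_0$ is a large absolute constant. For a positive definite matrix $\Gamma$, write $\|\theta\|_\Gamma^2=\theta^T\Gamma\theta$.

**Lemma 5.** *There are a matrix $\Gamma\succeq I$ and at most $(K+1)^2$ triples $(\pi_j,u^j,\psi_j)$, where $\pi$ is a probability vector, $u^j\in\mathcal S$ and $\psi_j\in\mathbb R^K$, such that:*

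1. *$\sum_j\pi_ju^j=a$ and $\sum_j\pi_j\psi_j=0$;*
2. *$\Gamma_{ii}\le121\,\ell\,(q_i+1)^2$ for all $i$;*
3. *$\psi_j^T\Gamma^{-1}\psi_j\le400K\ell$ for all $j$;*
4. *the matrix $B=\sum_j\pi_j(\mu\otimes u^j)\psi_j^T$ satisfies $B+B^T+4\delta\Gamma\succeq\Lambda$.*

*Proof.* See Appendix A. ∎

Informally, $\psi$ is a linear regression of $p$'s queue vector on the arrivals, and $\Gamma$ bounds its covariance. Property 4 says that favoring $u^j$ when the backlog points along $\psi_j$ creates enough restoring drift to offset the arrival noise. Property 3 is the source of the factor $\sqrt K$.

### 5.2 Choosing the Feedback

Let $\kappa=600^2K\ell^2$, and let $\mathcal T$ consist of the unit vectors $e_i$ and the vectors $\Gamma^{-1}\psi_j$. Define
$$\mathcal Z=\{z\in\mathbb Z^K:|\theta\cdot z|\le30\sqrt{\kappa\ell}\,\|\theta\|_\Gamma\text{ for all }\theta\in\mathcal T\},\qquad\varphi_j(z)=\frac{\psi_j^T\Gamma^{-1}z}{\kappa}.$$
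When $Z=z$, our policy does the following.

- It uses $u^j$ with probability $\frac12\pi_j(1+\varphi_j(z))$.
- With the remaining probability $\frac12$, it draws from a fixed distribution on at most $K+1$ schedules with mean $(1+\epsilon)a$. This distribution exists because $1+\epsilon\le1/\rho$.
- It generates type-$i$ tokens at rate $\epsilon\lambda_i/2-\delta z_i/\kappa$.

By property 3, $|\varphi_j|\le1$ on $\mathcal Z$. With property 1, this shows that the probabilities are valid. Next let
$$b_i=\big\lceil30\sqrt{\kappa\ell\,\Gamma_{ii}}\big\rceil+1\le C\sqrt K\,\ell^2(q_i+1).\tag{2}$$
Then $|Z_i|\le b_i$ at all times, even just after a jump out of $\mathcal Z$. For large $C_0$ we have $e^\ell\ge100\,\Theta'b_i$. The token rate therefore lies in $[\epsilon\lambda_i/4,\,3\epsilon\lambda_i/4]$.

The total event rate is at most $2\omega$. An event changes at most one coordinate of $Z$, possibly followed by a reset. Updating all the values $\theta\cdot Z$ and drawing a schedule thus takes $O(K^2)$ operations.

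## 6 Response Time Bounds for FMSR Policies

We use the martingale Bernstein inequality [6, 23] in the following form. If $\xi$ is the final value of a mean-zero martingale with predictable quadratic variation at most $s^2$ and jumps of size at most $s/\sqrt\ell$, then
$$\mathbb P(|\xi|>10\sqrt\ell\,s)\le2e^{-10\ell}.\tag{3}$$

Call the period between two resets a *cycle*. The paths of $Z$ in different cycles are i.i.d. Cycles have finite mean length, because $\mathcal Z$ is finite and arrivals alone can push $Z$ out of it.

**Lemma 6.** *For each $i$, a cycle contains at least $2b_i$ type-$i$ tokens with probability at least $7/8$.*

*Proof.* Let $\tau$ be the length of the first cycle. At $z\in\mathcal Z$, the vector of potential completion rates is $(1+\epsilon/2)\lambda+B\Gamma^{-1}z/(2\kappa)$. So $Z$ has drift $-Fz$, where
$$F=\frac{B\Gamma^{-1}+2\delta I}{2\kappa},\qquad F\Gamma+\Gamma F^T\succeq\frac{\Lambda}{2\kappa}$$
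by property 4. Differentiating $e^{-Fs}\Gamma e^{-F^Ts}$ in $s$ gives
$$e^{-Fs}\Gamma e^{-F^Ts}\preceq\Gamma,\qquad\int_0^\infty e^{-Fs}\Lambda e^{-F^Ts}\,ds\preceq2\kappa\Gamma.\tag{4}$$

Let $M^Z$ be the martingale part of $Z$. Fix $t$ and $\theta\in\mathcal T$. On the event $\{t<\tau\}$,
$$\theta\cdot Z(t)=\int_0^{t\wedge\tau}\theta^Te^{-F(t-s)}\,dM^Z(s).$$
Coordinates jump one at a time, and $Z_i$ jumps at rate at most $4\lambda_i$. By (4), the integral has predictable quadratic variation at most $8\kappa\|\theta\|_\Gamma^2$. By (4) and $\Gamma\succeq I$, its jumps are at most $\|\theta\|_\Gamma$. So (3) gives
$$\mathbb P\big(t<\tau,\ |\theta\cdot Z(t)|>29\sqrt{\kappa\ell}\,\|\theta\|_\Gamma\big)\le2e^{-10\ell}.$$

The counter can leave $\mathcal Z$ only from a state where this threshold is exceeded for some $\theta\in\mathcal T$. Its total jump rate is at most $4$. Hence
$$\mathbb P(\tau\le e^\ell)\le4e^\ell\cdot2|\mathcal T|e^{-10\ell}\le1/16.$$

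By thinning, the type-$i$ tokens contain a Poisson process of rate $\epsilon\lambda_i/4$. Its mean count on $[0,e^\ell]$ is at least $25b_i$. By Chebyshev's inequality, the count is below $2b_i$ with probability at most $1/16$. ∎

*Proof of Theorem 1.* Start from the empty system, and define the *debt*
$$D_i=(Q_i-Z_i-b_i-\beta_i)^+ .$$
Events affect the debt as follows.

- Arrivals and actual completions leave it unchanged.
- After a potential completion in an empty slot, $Q_i<\beta_i$ and $Z_i\ge-b_i$, so $D_i=0$.
- A type-$i$ token replaces $D_i$ by $(D_i-1)^+$.
- A reset increases $D_i$ by at most $b_i$.

Let $n_k$ be the number of type-$i$ tokens in cycle $k$. Define $L_1=0$ and
$$L_{k+1}=\big(L_k+b_i-\min(n_k,2b_i)\big)^+ .$$
By induction, $D_i\le L_k+b_i$ throughout cycle $k$. Hence $Q_i\le L_k+3b_i+\beta_i$ during that cycle.

The increments in this recursion are i.i.d. and lie in $[-b_i,b_i]$. Their mean is at most $-b_i/2$ as long as $\mathbb P(n_k\ge2b_i)\ge3/4$, which Lemma 6 guarantees. By Kingman's bound [12], the stationary mean of $L_k$ is at most $b_i$.

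The length of cycle $k$ is independent of $L_k$. By the ergodic theorem, the long-run time average of $Q_i$ is therefore at most $\beta_i+4b_i$. This holds for every $i$, so the chain $(Q,Z)$ enters a positive recurrent class whose stationary means satisfy these bounds. The theorem follows from (2). ∎

**Finite Precision.** Lemma 6 concerns only a horizon of length $e^\ell$, and the argument has slack: $7/8$ against $3/4$, and $29$ against $30$. Rounding the policy's coefficients to $O(\ell)$ bits therefore preserves the bound. In particular, on the systems of Theorem 4 the policy of Corollary 2 can be made $K^{O(1)}$-bounded.

## 7 Lower Bounds for Low-Complexity Policies

Both lower bounds rest on one fact: queues stay short only if service is correlated with the fluctuations of the arrivals.

Suppose types $1,\dots,n$ have $\mu_i=1$ and a common arrival rate of at least $1/4$. For a time $t$, define
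$$\zeta_i=\mathbf 1\{\tilde A_i(0,t]>0\}-\mathbb P(\tilde A_i(0,t]>0)\qquad(i\le n),$$
and set $\zeta_i=0$ for all other types. The $\zeta_i$ are independent of each other and of the state at time $0$. For any $N$ fixed vectors $v\in[-1,1]^n$, Hoeffding's bound gives
$$\mathbb P\big(\max_v|\zeta\cdot v|>x\big)\le2Ne^{-2x^2/n},\qquad\mathbb E\max_v\zeta\cdot v\le\sqrt{(n\log N)/2}.\tag{5}$$

**Lemma 7.** *Let $d>0$ and $t=(n/(16d))^2$. If a stable policy satisfies*
$$\mathbb E\int_0^t\zeta\cdot(U(s)-a)\,ds\le td,$$
*then $\mathbb E\|Q\|_1\ge n^2/(256d)$.*

*Proof.* If $t<4$, the claimed bound is below $n/8$, while $\mathbb E\|Q\|_1\ge\|a\|_1\ge n/4$. So let $t\ge4$.

A centered Poisson variable with variance $v\ge1$ has fourth moment at most $4v^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt v/2$. Thus for $i\le n$,
$$\mathbb E\big[\zeta_i\tilde A_i(0,t]\big]=\tfrac12\mathbb E\big|\tilde A_i(0,t]\big|\ge\sqrt t/8 .$$
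Take the inner product of (1) with $\zeta$. The terms with $Q(0)$ and $M(t)$ have mean zero. Therefore
$$\mathbb E\|Q\|_1\ge\mathbb E[\zeta\cdot Q(t)]\ge\frac{n\sqrt t}8-td=\frac{n^2}{256d}.\qquad∎$$

### 7.1 Policies with Few Candidate Schedules

*Proof of Theorem 3.* Part (a) is a drift calculation, given in Appendix B.

For the other parts take $n=K$. Every stable policy has $\mathbb E\|u-U\|_1\le K/2-\|a\|_1=1$. So
$$\mathbb E[\zeta\cdot(U(s)-a)]\le\mathbb E[\zeta\cdot(u(s)-a)]+1.$$
In case (b), the right side is at most $2\sqrt{K\log N}$ by (5). In case (c), it equals $1$. Apply Lemma 7 with these values of $d$. ∎

### 7.2 Policies with Polynomial Online Time

We now build a system in which every useful schedule, apart from one default, contains a hash preimage. In this subsection and Appendix C, $n$ is large, and implicit constants may depend on $H$ and $c$.

**Preimages.** Some value $y^*$ has at least $2^{5n}$ preimages under $H_n$. We have $\sum_{i<n}\binom{10n}{i}<2^{5n}$. By the Sauer–Shelah lemma [18, 20], there are $n$ coordinates on which these preimages take all $2^n$ patterns. Number those coordinates $1,\dots,n$.

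**Job Types.** Fix an AND/NOT circuit for $H_n$. Introduce variables $x_1,\dots,x_m$: one for each input bit, one for each gate, and an extra one for each AND gate. Then $10n\le m\le n^{\alpha+o(1)}$.

There are $n$ *fast* types, with multiplicities $u_1,\dots,u_n$. There are $2m+1$ *slow* types, with multiplicities $x_0$ and $x_j,\bar x_j$ for $1\le j\le m$. Consider the equations
$$\begin{aligned}
u_i+2x_0+x_i&=3&&\text{for }1\le i\le n,\\
x_j+\bar x_j&=x_0&&\text{for }1\le j\le m,\\
x_j+x_{j'}&=2x_l+x_{l'}&&\text{for an AND gate $l$ with inputs $j,j'$ and extra variable $l'$},\\
x_j+x_l&=x_0&&\text{for a NOT gate $l$ with input $j$},\\
x_l&=y^*_e\,x_0&&\text{if $l$ carries output bit $e$}.
\end{aligned}\tag{6}$$
The nonnegative integer solutions are of two kinds.

- The *base schedule* has $x_0=0$, three jobs of each fast type, and no slow jobs.
- A *certificate schedule* has $x_0=1$ and records the circuit's computation on a preimage of $y^*$. Its *pattern* is $v=(x_1,\dots,x_n)$, and it has $u_i=1-v_i$.

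Every $v\in\{0,1\}^n$ is the pattern of some certificate schedule.

**Two Resources.** Give weight $m$ to each fast type, $m+1$ to each of $x_1,\dots,x_n$, $(2n-1)m$ to $x_0$, and $1$ to every other type. Call this weight vector $w$, and write $u$ for the vector of all multiplicities. By the first two lines of (6), every solution has $w\cdot u=k$, where $k=3nm$.

Add the equations (6) after multiplying them by successive powers of a large integer of order $k$. This yields one equation $\gamma\cdot u=\gamma_0$ that is equivalent to (6) for all nonnegative integer $u$ with $w\cdot u\le k$. For an integer $L$ large enough to make all coefficients positive, let the two resource constraints be
$$(Lw+\gamma)\cdot u\le Lk+\gamma_0,\qquad(Lw-\gamma)\cdot u\le Lk-\gamma_0 .$$
Adding them shows that every schedule has $w\cdot u\le k$. The schedules with $w\cdot u=k$ are exactly the solutions of (6).

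**Rates.** Let $\sigma=1/(n^2m)$ and $\eta=\sigma^2$. Each fast type has $\mu_i=1$ and $\lambda_i=3-5\eta/2$. The next lemma chooses the slow rates so that almost no weight can be wasted.

**Lemma 8.** *One can delete some slow types and give the others rational rates with $O(\log n)$ bits so that:*

1. *$\Theta\le n^{O(1)}$;*
2. *$\mathrm{OPT}=O(\eta^{-1}n\log n)$;*
3. *under every stable policy, $U$ fails to solve (6) with probability at most $11\eta/n$, and $U$ is a certificate schedule with probability at most $\eta$.*

*Proof.* See Appendix C. Deleted types are treated as having multiplicity zero. ∎

Now fix a $K^c$-bounded policy and a time $t\le n/\eta^2$. A *state* $\chi$ consists of the queue vector, the current schedule, and the policy's memory and timer rate. Consider the experiment that starts from $\chi$ and observes $U(s)$ at a uniformly random time $s\in[0,t]$.

**Lemma 9.** *There is $N=n^{O(1)}$, not depending on the policy or on $t$, such that the following holds for all large $n$. For each state $\chi$ with $\|Q\|_1\le2^n$, there is a set $\mathcal V_\chi$ of $N$ patterns such that the experiment returns a certificate schedule with pattern outside $\mathcal V_\chi$ with probability at most $\eta/n$.*

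*Proof.* The system, the policy, $\chi$, and $t$ (to $n$ binary places) fit in an advice string of length $n^{c'}$, for a constant $c'$. Let $N=P(n+n^{c'})$.

Suppose the claim fails for infinitely many $n$, and use the counterexamples as advice. All rates and $t$ are polynomially bounded. So uniformization simulates the experiment in polynomial time with negligible error.

Repeat the experiment $10Nn/\eta$ times. While fewer than $N$ patterns have appeared, each trial gives a new one with probability above $\eta/n$. By Markov's inequality, $N$ distinct patterns appear with probability at least $0.9-o(1)$. Their certificate schedules contain $N$ distinct preimages of $y^*$. This contradicts Assumption H. ∎

*Proof of Theorem 4.* In this proof, $U-a$ is restricted to the fast types. Since $w\cdot U\le3nm$, we always have $\|U-a\|_1\le6n$. When $U$ solves (6),
$$U-a=\tfrac52\eta\,\mathbf 1-x_0\,(2\cdot\mathbf 1+v).\tag{7}$$

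We first check that $\mathrm{OPT}\ge\|\beta\|_1$. By (7) and Lemma 8, every stable policy has $\mathbb E\|U-a\|_1=O(n\eta)$. Lemma 7 then gives $\mathrm{OPT}=\Omega(n/\eta)=\Omega(n^5m^2)$. This exceeds $\|\beta\|_1\le Kk\le9nm^2$.

Now take a stable $K^c$-bounded policy in stationarity, and let $\chi$ be its state at time $0$. We may assume $\mathbb P(\|Q\|_1>2^n)\le\eta/n$, since otherwise its mean queue length is exponentially large. For states with $\|Q\|_1>2^n$, put $\mathcal V_\chi=\emptyset$.

Fix $t\le n/\eta^2$. Call a time $s\le t$ *bad* if $U(s)$ does not solve (6), or if it is a certificate schedule with pattern outside $\mathcal V_\chi$. By Lemmas 8 and 9, the expected amount of bad time is at most $13t\eta/n$. Bad times therefore contribute at most $78t\eta$ to $\mathbb E\int_0^t\zeta\cdot(U-a)\,ds$.

Let $J=\max\{|\zeta\cdot v|:v\in\mathcal V_\chi\cup\{\mathbf 1\}\}$, so $J\le n$. At times that are not bad, (7) gives
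$$\zeta\cdot(U-a)\le\big(\tfrac52\eta+3x_0\big)J .$$
The vector $\zeta$ is independent of $\chi$. By (5), $J=O(\sqrt{n\log n})$ outside an event of probability $\eta/n$, and that event contributes $O(t\eta)$. Certificate schedules occupy expected time at most $t\eta$. Altogether,
$$\mathbb E\int_0^t\zeta\cdot(U-a)\,ds\le td,\qquad d=C_1\eta\sqrt{n\log n},$$
where $C_1\ge1$ does not depend on $t$.

The choice $t=(n/(16d))^2$ is at most $n/\eta^2$. Lemmas 7 and 8 now give
$$\mathbb E\|Q\|_1=\Omega\Big(\frac{n^{3/2}}{\eta\sqrt{\log n}}\Big)=\Omega\Big(\frac{\sqrt n}{\log^{3/2}n}\Big)\cdot\mathrm{OPT}.$$
Since $n\le K\le n^{\alpha+o(1)}$, the theorem follows. ∎

## 8 Conclusion

For preemptible jobs with exponential sizes, $K$ precomputed schedules give stability [5]. With $O(K^2)$ schedules and linear feedback, one can match any stable policy up to a factor $\tilde O(\sqrt K)$ and an additive term. No polynomial number of schedules improves the exponent. Under Assumption H with near-linear circuits, no polynomial-time scheduler improves it either.

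It remains open whether the dependence on $\log(1/\epsilon)$ can be removed, and whether a similar conversion exists for non-preemptible jobs. The single-resource case is also open. There the packing problem has a fully polynomial approximation scheme [10], and our hardness construction does not apply.

## Appendix A: Proof of Lemma 5

Run $p$ in stationarity on the whole time axis. Since $\omega=1$, we have $\|X\|_1\le1$ and $\sum_k\lambda_k\le1$.

**The Linear Response.** For $t\ge0$, define the normalized window counts
$$W_k(t)=\ell^{-1}\tilde A_k(-t,\,-t+\ell/\lambda_k].$$
Define the matrices
$$J(t)=\mathbb E[Q(0)W(t)^T],\qquad V(t)=\mathbb E[X(0)W(t)^T].$$
By stationarity, these equal $\mathbb E[Q(t)W(0)^T]$ and $\mathbb E[X(t)W(0)^T]$. The first is finite because $Q(t)\le Q(0)+A(0,t]$ and $Q(0)$ is independent of $W(0)$.

Multiply (1) by $W(0)^T$ and take expectations. This gives
$$J(t)=\mathrm{diag}\big(\min(\lambda_kt/\ell,1)\big)-\int_0^tV(s)\,ds .$$
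Since $|V_{ik}|\le1$, we have $|J_{ik}(t)|\le1+t$. Set
$$G(t)=I-\int_0^tV(s)\,ds=J(t)+\mathrm{diag}\big((1-\lambda_kt/\ell)^+\big),\tag{8}$$
and define
$$\Gamma_0=\int_0^\infty e^{-2\delta t}G\Lambda G^T\,dt,\qquad\Gamma=\Gamma_0+I,\qquad Y=\int_0^\infty e^{-2\delta t}G(t)\Lambda W(t)\,dt .$$
Write $X=X(0)$. Then $\mathbb E[XY^T]=\int_0^\infty e^{-2\delta t}V\Lambda G^T\,dt$. Integrating the derivative of $e^{-2\delta t}G\Lambda G^T$ over $[0,\infty)$ yields
$$\mathbb E[XY^T+YX^T]+2\delta\Gamma_0=\Lambda.\tag{9}$$

**Concentration.** For $f:\mathbb R_+\to\mathbb R^K$, let
$$\|f\|^2=\sum_k\lambda_k\int f_k^2,\qquad\xi_f=\sum_k\lambda_k\int f_k(t)W_k(t)\,dt .$$
Exchanging the integrals gives $\xi_f=\sum_k\int g_k\,d\tilde A_k$. Here $g_k(s)$ is the average of $f_k$ over $[-s,-s+\ell/\lambda_k]$, with $f_k=0$ on the negative axis.

By Cauchy–Schwarz, $\int g_k^2\le\int f_k^2$ and $|g_k|\le\|f\|/\sqrt\ell$. So the Poisson isometry and (3) give
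$$\mathbb E\xi_f^2\le\|f\|^2,\qquad\mathbb P\big(|\xi_f|>10\sqrt\ell\,\|f\|\big)\le2e^{-10\ell}.\tag{10}$$

**Property 2.** Let $T=e^{2\ell}$. The norm of row $i$ of $J$, restricted to $[0,T]$, is the supremum of $\mathbb E[Q_i(0)\xi_f]$ over all $f$ supported on $[0,T]$ with $\|f\|=1$.

For such $f$, the variable $\xi_f$ is independent of $Q_i(-T)$. Also $Q_i(0)\le Q_i(-T)+A_i(-T,0]$, and the last term has $L^4$ norm at most $2T$. We use this bound on the event $\{\xi_f>10\sqrt\ell\}$ only. Hölder's inequality and (10) give
$$\mathbb E[Q_i(0)\xi_f]\le10\sqrt\ell\,q_i+q_i+2T(2e^{-10\ell})^{1/4}\le11\sqrt\ell\,q_i+1 .$$

Beyond time $T$, row $i$ of $e^{-\delta t}J$ has squared norm at most $\int_T^\infty e^{-2\delta t}(1+t)^2dt\le1$. Row $i$ of the diagonal term in (8) has norm at most $\sqrt\ell$. Now $\sqrt{(\Gamma_0)_{ii}}$ is the norm of row $i$ of $e^{-\delta t}G$. By the triangle inequality,
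$$\sqrt{\Gamma_{ii}}\le11\sqrt\ell\,q_i+\sqrt\ell+3\le11\sqrt\ell\,(q_i+1).$$

**Truncation.** For any $\theta$, we have $\theta\cdot Y=\xi_f$ with $f=e^{-2\delta t}G^T\theta$, and $\|f\|\le\|\theta\|_\Gamma$. Let $E$ be the event that some coordinate of $\Gamma^{-1/2}Y$ exceeds $10\sqrt\ell$ in absolute value. By (10), $\mathbb P(E)\le2Ke^{-10\ell}\le\delta^2$.

Since $|\theta\cdot X|\le\|\theta\|_\Gamma$, Cauchy–Schwarz gives
$$\big|\mathbb E[(\theta\cdot X)(\theta\cdot Y)\mathbf 1_E]\big|\le\delta\|\theta\|_\Gamma^2 .$$
Let $\psi=Y\mathbf 1_{E^c}-\mathbb E[Y\mathbf 1_{E^c}]$. Then $\mathbb E\psi=0$, and $\psi^T\Gamma^{-1}\psi\le400K\ell$ always. Because $\mathbb EX=0$,
$$B:=\mathbb E[(\mu\otimes U(0))\psi^T]=\mathbb E[XY^T\mathbf 1_{E^c}].$$
So (9) implies $B+B^T+4\delta\Gamma\succeq\Lambda$.

**Selecting the Schedules.** The mean of an integrable random vector in $\mathbb R^d$ is a convex combination of at most $d+1$ of its values. This is Richter's form of Carathéodory's theorem; see [11]. Apply it to
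$$\big(U(0),\ \psi,\ (\mu\otimes U(0))\psi^T\big)\in\mathbb R^{K^2+2K}.$$
The resulting triples, at most $(K+1)^2$ of them, satisfy properties 1, 3 and 4. ∎

## Appendix B: Proof of Theorem 3(a)

MaxWeight serves the nonempty queues among the $K/2$ longest, and it is positive recurrent [16]. We use the standard comparison theorem [15]: if a nonnegative function has drift at most $g-f$ with $f,g\ge0$, then $\mathbb Ef\le\mathbb Eg$ in stationarity.

Let $\gamma=1/24$ and $\Phi=\sum_{i,j}e^{\gamma(Q_i-Q_j)}$. Since $e^{\pm\gamma}-1\le\pm\gamma+\gamma^2$, the drift of $\Phi$ is at most
$$3\gamma^2\Phi-\gamma\sum_{i,j:\,U_i>U_j}2\sinh\big(\gamma(Q_i-Q_j)\big).$$
Every term of the sum is nonnegative.

Consider pairs with $i$ in the longer half and $j$ in the shorter half. For such a pair, either $U_i>U_j$ or both queues are empty. These pairs carry at least a quarter of $\Phi=\sum_ie^{\gamma Q_i}\sum_je^{-\gamma Q_j}$. As $2\sinh x\ge e^x-1$ for $x\ge0$, the sum above is at least $(\Phi-K^2)/4$. The drift is therefore at most $\gamma(2K^2-\Phi)/8$, and $\mathbb E\Phi\le2K^2$.

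Let $\iota=K/2-\|U\|_1$ be the number of idle cores, so $\mathbb E\iota=1$. The drift of $\|Q\|_1^2$ is at most $2\|Q\|_1(\iota-1)+K$. If $\iota>0$, some queue is empty, and so $\|Q\|_1\le24K\log\Phi$. Applying Jensen's inequality under the probability density $\iota$ gives
$$\mathbb E\|Q\|_1\le\frac K2+24K\,\mathbb E[\iota\log\Phi]\le\frac K2+24K\log\mathbb E[\iota\Phi]\le\frac K2+72K\log K.\qquad∎$$

## Appendix C: Proof of Lemma 8

For each pattern $v$, fix a certificate schedule $u(v)$. Let $h=\lceil C_2\eta^{-1}\log n\rceil$ for a large constant $C_2$. Consider the computationally unbounded policy that sets $v_i=\mathbf 1\{Q_i\le h\}$ for the fast types. It time-shares $u(v)$ with probability $\eta$ and the base schedule with probability $1-\eta$.

**Fast Types.** The fast queues are independent birth–death chains with birth rate $3-5\eta/2$. The death rate is at most $3-3\eta$ in states up to $h$, and it equals $3-2\eta$ above $h$. So the stationary probabilities increase by a factor of at least $1+\eta/6$ per step up to $h$. Beyond $h$, each is at most $1-\eta/6$ times the previous one. For large $C_2$, it follows that
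$$\mathbb EQ_i\le h+6/\eta,\qquad\mathbb P(Q_i<3)\le\sigma\eta .$$

For each edge of the chain, the stationary mass on the side away from $h$ is $O(1/\eta)$ times the flow across the edge. Hence the Cheeger constant is $\Omega(\eta)$, and the spectral gap is $\Omega(\eta^2)$ [14]. The product of the $n$ chains has the same gap. For large $n$, this gap exceeds $\nu:=\eta^3$.

**Slow Types.** Let $y_j(v)\in\{0,1\}$ be the multiplicity of slow type $j$ in $u(v)$, and let $p_j=\mathbb E\,y_j(v)$. Delete type $j$ if $p_j<2\sigma$. Otherwise set
$$p_j'=\sigma(\lfloor p_j/\sigma\rfloor-1),\qquad\mu_j=\eta^2,\qquad\lambda_j=\nu p_j' .$$
Then $a_j=\eta p_j'$ and $\sigma\le p_j-p_j'\le2\sigma$. Queue $j$ has birth rate $\nu p'_j$ and death rate $\nu y_j\mathbf 1\{Q_j>0\}$.

We bound this queue by the relative-completions method of [5, 8]. Let $\mathcal L$ be the generator of the fast queues, and let $g$ be the mean-zero solution of $\mathcal Lg=p_j-y_j$. The spectral gap gives $\|g\|_2\le1/\nu$. The process $Q_j-\nu g$ has drift
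$$-\nu(p_j-p'_j)+\nu y_j\mathbf 1\{Q_j=0\}.$$

Start with $Q_j=0$ and the fast queues in stationarity. The expected drift of $(Q_j-\nu g)^2$ is at most
$$-2\nu\sigma\,\mathbb EQ_j+2\nu^2\,\mathbb E|g|+2\nu+2\nu^2\,\mathbb E[g(y_j-p_j)]\le-2\nu\sigma\,\mathbb EQ_j+6\nu .$$
By Dynkin's formula, the long-run average of $\mathbb EQ_j$ is at most $3/\sigma$. So the policy is stable, and
$$\mathrm{OPT}\le n(h+6/\eta)+3(2m+1)/\sigma=O(\eta^{-1}n\log n).$$
This proves property 2.

**Wasted Weight.** Let $\bar u$ be the mean schedule of this policy, including the slots of deleted types. Then $w\cdot\bar u=k$. For a fast type,
$$0\le\bar u_i-a_i\le3\,\mathbb P(Q_i<3)\le3\sigma\eta .$$
For a slow type, $\bar u_j-a_j\le2\sigma\eta$, where $a_j=0$ if the type was deleted. The fast weights sum to $nm$, and the slow weights sum to at most $4nm$. Hence
$$k-w\cdot a\le11nm\sigma\eta=11\eta/n .$$

Under any stable policy, $k-w\cdot U$ is a nonnegative integer with mean $k-w\cdot a$. It is zero exactly when $U$ solves (6). Also, the mean number of type-$x_0$ jobs in service equals that type's offered load, which is at most $\eta$. Markov's inequality now gives property 3.

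**Scale.** Mix $\bar u$ and the base schedule with weights $1-\sigma/2$ and $\sigma/2$, and drop the deleted types. The result lies in $\mathrm{Conv}(\mathcal S)$ and exceeds $a$ by at least $\sigma\eta/2$ in every coordinate. Since every $a_i\le3$, we get $1/\rho\ge1+\sigma\eta/6$. All rates lie between $\sigma\eta^3$ and $3$, and $\beta_i\le k$. This proves property 1. ∎
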